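\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\GG}{\bm{\Phi}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

\title{Volume Sampling by Reduction to Orthogonal Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

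\begin{document}
\maketitle

\begin{abstract}
The convergence of the randomized block Kaczmarz and Gauss-Seidel algorithms is controlled by the mean of a random projector. Entezari, Banerjee and Kalantari proved that, under volume sampling, this mean follows the Faddeev--LeVerrier recursion as the block size grows. We give a simpler proof, valid for every real matrix and every block size. A projector weighted by squared volume is quadratic in each of the vectors that define it, so its sum over all blocks depends only on the Gram matrix. The rows may therefore be taken to be orthogonal, and then the recursion only says that an $n$-set containing $j$ is an $(n-1)$-set with $j$ added. The proof uses one Gram--Schmidt step and the spectral theorem, and it yields the eigenvalues of the mean projector along the way.
\end{abstract}

\section{Introduction}

Randomized Kaczmarz and Gauss-Seidel iterations solve a linear system $\mA\vx=\vb$ by repeatedly removing from the error its component in a random subspace. When the subspace comes from a single row or coordinate, a suitable choice of probabilities gives a rate bound in terms of the spectrum of $\mA$ alone~\citep{strohmer,leventhal}. \citet{entezari} treat blocks of $n$ rows drawn in proportion to their squared volume, the distribution introduced by~\citet{deshpande}. Their main theorem (Theorem~1 there and here) expresses the mean projector for block size $n$ through the one for block size $n-1$.

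Their proof works block by block. It expands a rank-$n$ projector into $n$ products of projectors of lower rank, converts the angles in this expansion into volumes, extends the result to dependent rows by continuity, and sums over ordered tuples of rows.

The other proofs known to us go through the characteristic polynomial and arrive at the spectral form of the theorem. \citet[Lemma~3.3]{rodomanov} sum the adjugates of the principal submatrices of a symmetric matrix $\mK$ by differentiating $\adj(\mK-t\mI)$ repeatedly. Formulas of this type are applied to block Kaczmarz in~\citep{derezinski-yang,xiang}. The shortest derivation we know is that of~\citet[Lemma~1 and Corollary~1]{schreurs}. It applies the matrix determinant lemma to each block, recognizes the sum of principal minors as a coefficient of a characteristic polynomial, applies the determinant lemma again, and extracts a coefficient from the spectral expansion of $\adj(t\mI-\mK)$. It assumes that $\mK$ is positive definite, so a further step is needed for Kaczmarz, where $\mK=\mA\mA^T$ is usually singular. There are also formulas for blocks of random size~\citep{mutny,derezinski-khanna}, from which the case of fixed size follows by comparing coefficients. These too rest on the expansion of $\det(\mI+\mK)$ in principal minors.

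We avoid evaluating the sum over blocks for a general matrix. We observe that the sum depends only on $\mA^T\mA$, and we evaluate it for orthogonal rows, where it can be read off. The expansion of projectors and the continuity argument disappear. Nor do we need a characteristic polynomial, a generating function, the determinant lemma or the Cauchy--Binet formula. The one formula we use for volumes is base times height.

The ingredients are old. The passage from subsets to ordered tuples is also a step in~\citep{entezari}, and base times height is central to~\citep{deshpande}. That multilinearity reduces an average to second moments is the reason for the classical identity $\E\det(\vy_1,\dots,\vy_d)^2=d!\det\E[\vy_1\vy_1^T]$ for i.i.d.\ vectors in $\R^d$ \citep[see][Section~3.4]{rademacher}. The same principle is used for expected characteristic polynomials by~\citet{mss}. Sets of eigenvectors weighted by products of eigenvalues are familiar from the sampling of determinantal processes~\citep{kulesza}. What we add, and have not seen elsewhere, is the application of the second-moment principle to the weighted projector itself.

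\section{Randomized Descent Algorithms}

Let $\mA\in\R^{M\times N}$ have rows $\va_1^T,\dots,\va_M^T$. For $S\subseteq\{1,\dots,M\}$, let $\mP_S$ be the orthogonal projector onto the span of the $\va_i$ with $i\in S$. If $\mA\vx_\star=\vb$, a Kaczmarz step on the block $S$ changes the error $\vz_k=\vx_k-\vx_\star$ to
\[
\vz_{k+1}=(\mI-\mP_S)\vz_k .
\]
For positive definite $\mA$, a block Gauss-Seidel step has the same form, with $\vz_k=\mA^{1/2}(\vx_k-\vx_\star)$ and with the rows taken from $\mA^{1/2}$. We use the Kaczmarz notation throughout. For Gauss-Seidel, replace $\mA$ by $\mA^{1/2}$.

\subsection{Convergence Rate}

Suppose that blocks of size $n$ are drawn independently from a fixed distribution. Since $\norm{\vz_{k+1}}^2=\vz_k^T(\mI-\mP_S)\vz_k$, we have
\[
\E\norm{\vz_k}^2\le(1-\tau_n)^k\norm{\vz_0}^2,
\qquad \tau_n:=\lambda_{\min}\bigl(\E[\mP_S]\bigr).
\]
The number $\tau_n$ is called the \emph{spectral gap}.

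\subsection{Volume Sampling}

Given $n$ vectors in $\R^N$, let $\mB$ be the matrix with these rows, $v^2:=\det(\mB\mB^T)$ their squared volume, and $\mP$ the orthogonal projector onto their span. Their \emph{quasi projector} is
\[
\mQ:=v^2\mP .
\]
Both $v^2$ and $\mQ$ are independent of the order of the vectors, and both vanish when the vectors are dependent. For $n=0$ we take $v^2=1$ and $\mP=\bm 0$.

In~\citep{entezari} the quasi projector is written as $\mB^T\adj(\mB\mB^T)\mB$. This is the same matrix, whatever the rank of $\mB$. Indeed, $\mP=\mB^T\mC$ for some $\mC$, and substituting $\mB=\mB\mP=\mB\mB^T\mC$ for the last factor gives $v^2\mB^T\mC=v^2\mP$.

Write $v_S^2$ and $\mQ_S$ when the vectors are the rows of $\mA$ indexed by $S$. The total squared volume and the \emph{total quasi projector} are
\[
\vol_n:=\sum_{|S|=n}v_S^2,\qquad \GG_n:=\sum_{|S|=n}\mQ_S .
\]
In particular $\vol_0=1$, $\GG_0=\bm 0$, and $\GG_1=\sum_i\va_i\va_i^T=\mA^T\mA$ is the Gram matrix. For $n\le\operatorname{rank}\mA$, volume sampling picks an $n$-set $S$ with probability $v_S^2/\vol_n$, so that $\E[\mP_S]=\GG_n/\vol_n$.

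\section{Results}

We prove the recursion of~\citet{entezari},
\begin{equation}\label{eq:main}
\GG_n=\GG_1\left(\vol_{n-1}\mI-\GG_{n-1}\right)\qquad(n\ge1),
\end{equation}
with no assumption on the shape or rank of $\mA$ or on the position of its rows.

The proof also identifies the spectrum. Let $\vu_1,\dots,\vu_N$ be an orthonormal eigenbasis of $\mA^T\mA$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$. Let $e_n$ be the elementary symmetric polynomial of degree $n$, and let $\lambda_{-j}$ be the list $\lambda$ with $\lambda_j$ deleted. Then
\begin{equation}\label{eq:spectrum}
\vol_n=e_n(\lambda),\qquad \GG_n\vu_j=\lambda_j\,e_{n-1}(\lambda_{-j})\,\vu_j ,
\end{equation}
in agreement with~\citep{rodomanov,schreurs,xiang}. The polynomial form of $\GG_n$, the trace formula for $\vol_n$ and the monotonicity of $\tau_n$ then follow in a few lines each.

\section{Projections With Volume Sampling}

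The proof of~\eqref{eq:main} consists of Lemma~\ref{lem:gram}, which allows us to change the rows, and a count for orthogonal rows.

\subsection{Dependence on the Gram Matrix}

\begin{lemma}\label{lem:gram}
If $\mA^T\mA=\tilde{\mA}^T\tilde{\mA}$, then $\mA$ and $\tilde{\mA}$ have the same $\vol_n$ and the same $\GG_n$ for every $n$. The two matrices may have different numbers of rows.
\end{lemma}

\begin{proof}
Let $n\ge1$, and regard $v^2$ and $\mQ$ as functions of $n$ vectors. Fix all the vectors but one, $\va$. Let $w^2$ and $\mP'$ be the squared volume and the projector of the fixed vectors, and let $\vh=(\mI-\mP')\va$ be the height of $\va$ over their span. Volume is base times height, and $\mP=\mP'+\vh\vh^T/\norm{\vh}^2$ if $\vh\ne\bm 0$. Hence
\[
v^2=w^2\norm{\vh}^2,\qquad \mQ=w^2\left(\norm{\vh}^2\mP'+\vh\vh^T\right).
\]
These formulas also hold if $\vh=\bm 0$ or $w=0$, when all sides vanish. As $\vh$ is linear in $\va$, they show that $v^2$ and the entries of $\mQ$ are quadratic forms in each vector separately.

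Let $f$ be $v^2$ or an entry of $\mQ$. It is symmetric and vanishes when a vector is repeated, so its sum over all $n$-sets of rows equals
\[
\frac1{n!}\sum_{i_1=1}^M\cdots\sum_{i_n=1}^M f(\va_{i_1},\dots,\va_{i_n}).
\]
A quadratic form $\va^T\mH\va$ has the same sum over the rows of $\mA$ as over the rows of $\tilde{\mA}$, namely $\Tr(\mH\mA^T\mA)$. So, with the other $n-1$ vectors held fixed, any one of the $n$ sums may be taken over the rows of $\tilde{\mA}$ instead. Doing this to each sum in turn gives the corresponding expression for $\tilde{\mA}$.
\end{proof}

\subsection{Combinatorial Analysis}

\begin{theorem}[Total Quasi Projector]\label{thm:main}
For every $\mA\in\R^{M\times N}$ and every $n\ge1$,
\[
\GG_n=\GG_1\left(\vol_{n-1}\mI-\GG_{n-1}\right).
\]
\end{theorem}

\begin{proof}
Write $\mA^T\mA=\sum_{j=1}^N\lambda_j\vu_j\vu_j^T$ with orthonormal $\vu_j$. By Lemma~\ref{lem:gram} we may assume that the rows of $\mA$ are the $N$ orthogonal vectors $\sqrt{\lambda_j}\,\vu_j$. Then $v_S^2=\prod_{i\in S}\lambda_i$, and $\mQ_S\vu_j$ equals $v_S^2\vu_j$ if $j\in S$ and $\bm 0$ otherwise. Therefore
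\begin{equation}\label{eq:count}
\GG_n\vu_j=\Biggl(\,\sum_{|S|=n,\ j\in S}v_S^2\Biggr)\vu_j,
\qquad
\left(\vol_{n-1}\mI-\GG_{n-1}\right)\vu_j=\Biggl(\,\sum_{|T|=n-1,\ j\notin T}v_T^2\Biggr)\vu_j .
\end{equation}
Putting $S=T\cup\{j\}$ shows that the first sum is $\lambda_j$ times the second. Since $\GG_1\vu_j=\lambda_j\vu_j$, the two sides of the theorem agree on every $\vu_j$.
\end{proof}

The main theorem is now proved, and the rest of this section records its consequences.

\begin{corollary}[Spectral and Polynomial Forms]
The formulas~\eqref{eq:spectrum} hold, and
\[
\GG_n=\sum_{p=1}^n(-1)^{p-1}\vol_{n-p}\,\GG_1^p .
\]
\end{corollary}

\begin{proof}
For~\eqref{eq:spectrum}, use the orthogonal rows above and insert $v_S^2=\prod_{i\in S}\lambda_i$ into the definition of $\vol_n$ and into~\eqref{eq:count}. The polynomial form follows from Theorem~\ref{thm:main} by induction on $n$.
\end{proof}

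\begin{corollary}[Trace Formula]
For $n\ge1$ we have $\vol_n=\Tr\GG_n/n$. Hence for $n\ge2$ the total quasi projectors obey the Faddeev--LeVerrier recursion
\[
\GG_n=\GG_1\left(\frac{\Tr\GG_{n-1}}{n-1}\,\mI-\GG_{n-1}\right).
\]
\end{corollary}

\begin{proof}
As in~\citep[Theorem~2]{entezari}, $\mP_S$ has trace $|S|$ whenever $v_S^2\neq0$, so $\Tr\mQ_S=|S|\,v_S^2$. Sum over $|S|=n$.
\end{proof}

The mean projector is thus $n\GG_n/\Tr\GG_n$. (The factor $n$ is missing from the summary in Section~3 of~\citep{entezari}, though not from their Theorem~2.)

\begin{corollary}[Spectral Gap]
If $\mA$ has rank $N$, then under volume sampling
\[
\tau_n=\frac{\lambda_N\,e_{n-1}(\lambda_{-N})}{e_n(\lambda)}\quad(1\le n\le N),
\qquad \tau_1\le\tau_2\le\dots\le\tau_N=1 .
\]
\end{corollary}

\begin{proof}
We have $e_n(\lambda)=e_n(\lambda_{-j})+\lambda_je_{n-1}(\lambda_{-j})$. So by~\eqref{eq:spectrum} the eigenvalues of $\E[\mP_S]$ are $1-e_n(\lambda_{-j})/e_n(\lambda)$, and the least of them occurs at $j=N$. This gives the formula for $\tau_n$. With $c_k:=e_k(\lambda_{-N})$, the same identity gives, for $1\le n<N$,
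\[
\tau_{n+1}-\tau_n=\frac{\lambda_N\left(c_n^2-c_{n-1}c_{n+1}\right)}{e_n(\lambda)\,e_{n+1}(\lambda)} .
\]
The elementary symmetric polynomials of nonnegative numbers satisfy $c_n^2\ge c_{n-1}c_{n+1}$, by Newton's inequalities~\citep[Section~2.22]{hlp}.
\end{proof}

Newton's inequalities play the same role in~\citep{derezinski-khanna}, for the error of column subset selection.

\section{Example}

The reduction can be checked by hand on the four rows $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,0)$, which contain a dependent triple. Summing over subsets directly gives $\vol_1=5$, $\vol_2=7$, $\vol_3=3$ and
\[
\GG_1=\begin{pmatrix}2&1&0\\1&2&0\\0&0&1\end{pmatrix},\qquad
\GG_2=\begin{pmatrix}5&1&0\\1&5&0\\0&0&4\end{pmatrix},\qquad
\GG_3=3\mI .
\]
These satisfy $\GG_2=\GG_1(5\mI-\GG_1)$ and $\GG_3=\GG_1(7\mI-\GG_2)$. Our proof replaces the four rows by three orthogonal ones with squared lengths $3,1,1$. The pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ of new rows have squared volumes $3,3,1$, again with total $7$. Adding over the pairs that contain $j=1,2,3$ gives $6,4,4$, which are the eigenvalues of $\GG_2$.

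\section{Conclusion}

Weighting a projector by squared volume clears the denominator in the Gram--Schmidt step and leaves an expression that is quadratic in each row. For this reason the mean projector under volume sampling depends only on the Gram matrix. Its spectrum and the recursion of~\citet{entezari} can then be read off from the case of orthogonal rows.

\end{document}
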